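\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{f^{\mathrm{OPT}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{One Stationary Reward is Nearly Enough for Episodic Convex MDPs\\
with Deterministic Dynamics and a Diffuse Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex Markov decision process (MDP) cannot in general be expressed by one stationary
reward, because every reward has a deterministic optimal policy and a convex objective may
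require randomization. We ask how much is lost. Consider an episodic MDP with horizon $H$,
$n$ state-action pairs, a random start and deterministic transitions, and a Lipschitz convex
function of bounded features. Suppose that some optimal policy visits no state with
probability above $p$. We construct, from the model, one stationary reward all of whose optimal
policies are within $\sqrt{\kappa p}$ of the optimum, where $\kappa=H^{5/J}(\log n)^{O(J)}$ for
any integer $J\ge1$. The reward is an arbitrarily small perturbation of the optimal dual reward.
The rate $\sqrt p$ cannot be improved, and sampling one action per state independently gives
only $\sqrt{Hp}$. The proof is an unbiased rounding of occupancy measures that stops
trajectories from merging. It also gives deterministic policies for apprenticeship learning,
constrained MDPs and pure exploration. If $N$ of the time steps have random transitions, the
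error bound grows by a factor $\sqrt{N+1}$.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent optimizes a linear function of its occupancy measure $d$,
which records how often each state-action pair is visited. Imitation, exploration and control
under constraints call for a convex function instead. With $\K$ the set of occupancy measures,
the two problems are
\begin{align}
\text{RL:}\quad&\max_{d\in\K}\ r\cdot d,\label{eq:rl}\\
\text{Convex MDP:}\quad&\opt=\min_{d\in\K}\ f(d).\label{eq:cvx}
\end{align}
Zahavy et al.~\cite{zahavy} solve \eqref{eq:cvx} by solving \eqref{eq:rl} for a sequence of
rewards and mixing the resulting policies. Their Lemma~1 explains why a sequence is used: one
reward always has a deterministic maximizer, and no deterministic policy need minimize $f$.
That argument rules out an exact reduction. It leaves open whether the gap is large in a large
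environment.

An agent that starts in a random state can use that state in place of a coin. The difficulty is to
keep the coin for a long time. Under a deterministic policy and deterministic dynamics, two
trajectories that meet never separate. If each state has probability at most $p$, meetings can use
up all of the initial randomness in about $1/p$ steps. This suggests that a stationary reward is
adequate only for horizons $H\ll1/p$. We show that the barrier is not there:
\begin{center}
\emph{In episodic MDPs with deterministic dynamics, one stationary reward solves
\eqref{eq:cvx}\\ to accuracy $\sqrt p$, up to factors $H^{\epsilon}\,\mathrm{polylog}(n)$, for
every fixed $\epsilon>0$.}
\end{center}
Here $f$ is a $1$-Lipschitz convex function of features of total Euclidean norm at most one, $n$
is the number of state-action pairs, and $p$ is the largest probability with which \emph{one}
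optimal policy visits a state. Nothing is assumed about other policies.

\textbf{Firstly}, we show that under deterministic dynamics every occupancy measure $d$ is the
mean of a distribution over deterministic policies whose feature expectations concentrate around
those of $d$ at this rate (Theorem~\ref{thm:main}). The bound does not depend on the number of
features, and the distribution can be sampled in polynomial time given the model.

\textbf{Secondly}, we turn this into a single reward that is as close as we like to the optimal
dual reward of \cite{zahavy} (Theorem~\ref{thm:reward}), and we show that $\sqrt p$ is the best
possible rate (Proposition~\ref{prop:lower}). For stochastic MDPs the polynomial factor in our
bound is the number of time steps with random transitions (Theorem~\ref{thm:stoch}). We do not
improve on $\sqrt{Hp}$ when every step is random.

\textbf{Finally}, we apply the result to apprenticeship learning, to MDPs with many constraints
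and to pure exploration, which supplies the counterexample in \cite{zahavy}.
Table~\ref{tab} compares the guarantees.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Dynamics & Spread assumed for & Error of one deterministic policy\\
\midrule
Purification \cite{fp} & atomless & all policies & $0$ (finitely many features)\\
Independent actions (Lemma~\ref{lem:indep}) & deterministic & one policy & $\sqrt{2Hp}$\\
Theorem~\ref{thm:main} & deterministic & one policy & $\sqrt{\kappa p}$\\
Theorem~\ref{thm:stoch} & $N$ random steps & one policy & $\sqrt{(N+1)\kappa p}$\\
Lower bound (Proposition~\ref{prop:lower}) & deterministic & one policy & $\sqrt p$\\
\bottomrule
\end{tabular}
\caption{Euclidean error in the feature expectations, where $\kappa=H^{5/J}(\log n)^{O(J)}$ for any
integer $J\ge1$.}
\label{tab}
\end{table}

\section{Reinforcement Learning Preliminaries}

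We consider finite episodic MDPs. The state set $S$ is a disjoint union of layers
$S_1,\dots,S_H$. The first state is drawn from a distribution $d_0$ on $S_1$. An action $a\in A$
taken in $S_h$ leads to $S_{h+1}$, or to a terminal node $\bot$ if $h=H$. Time is thus part of the
state, and a stationary reward or policy is a function of this state. Transitions are deterministic
except in Section~\ref{sec:stoch}. We write $n=|S||A|$ and $L=\ln(3n)$. The symbols
$c,C,C_0,C_1$ denote absolute constants, and $c$ may change from line to line.

The occupancy measure $d_\pi(s,a)$ is the probability that policy $\pi$ visits $(s,a)$. These
vectors form the polytope $\K$. The \emph{load} of a state is $d(s)=\sum_ad(s,a)$, and
\[
p(d)=\max_s d(s)\ \ge\ 1/n .
\]
Each $d\in\K$ is generated by the policy $\pi_d(a\mid s)=d(s,a)/d(s)$, defined arbitrarily where
$d(s)=0$. A \emph{$d$-trajectory} is an episode of $\pi_d$. A state is \emph{branching} if
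$d(s,a)>0$ for at least two actions. We write $q(d)$ for the probability that two independent
$d$-trajectories visit a common branching state. Note that $q(d)\le\sum_sd(s)^2\le Hp(d)$.

Fix weights $\omega_h\ge0$ with $\sum_h\omega_h\le1$. These cover average, discounted and terminal
objectives. For features $\phi:S\times A\to\reals^m$ let $\Phi d=\sum_{s,a}d(s,a)\phi(s,a)$. We call
$\phi$ \emph{$\ell_2$-bounded} if $\|\phi(s,a)\|_2\le\omega_h$ for $s\in S_h$, and define
\emph{$\ell_\infty$-bounded} in the same way.

\begin{definition}[Rounding]
A random $d'\in\K$ is a \emph{rounding} of $d$ with \emph{cost} $v$ if $\E d'=d$,
\[
\E\|\Phi(d'-d)\|_2^2\le v\qquad\text{and}\qquad\E\,e^{t\,r\cdot(d'-d)}\le e^{vt^2/2}
\]
for all $\ell_2$-bounded $\phi$, all real $t$, and all $r$ with $|r(s,a)|\le\omega_h$ on $S_h$.
\end{definition}

A rounding never enlarges the support. Successive roundings form a martingale, so their costs add.

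We also view the MDP as a directed graph. Each state $s$ has an entry node, an exit node and a
\emph{state arc} from the first to the second. Each pair $(s,a)$ is an \emph{action arc} from the
exit node of $s$ to the entry node of the next state, or to $\bot$. A \emph{flow} is a nonnegative
function on the arcs that is conserved at exit nodes and has nonnegative net outflow, called the
\emph{injection}, at entry nodes. The elements of $\K$ are the flows with injection $d_0$.

\section{A Meta-Algorithm for Solving Convex MDPs with One Reward}

\begin{theorem}\label{thm:main}
Let the transitions be deterministic, let $d\in\K$ and $p=p(d)$. For an integer $J\ge1$ put
\[
\kappa=H^{5/J}(2L)^{CJ}.
\]
There is a random deterministic policy $\sigma$ with $\E d_\sigma=d$ such that:
\begin{enumerate}
\item[(a)] $\E\|\Phi(d_\sigma-d)\|_2^2\le\kappa p$ for every $\ell_2$-bounded $\phi$;
\item[(b)] for every $\ell_\infty$-bounded $\phi$ with $m$ coordinates,
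$\|\Phi(d_\sigma-d)\|_\infty\le\sqrt{\kappa p}\,\ln(3m)$ with probability at least $1/2$;
\item[(c)] $\E\sum_{s\in S_h}d_\sigma(s)^2\le\kappa p$ for every $h$.
\end{enumerate}
Given $d$, the weights and the transitions, $\sigma$ can be sampled with $\mathrm{poly}(n)$
arithmetic operations.
\end{theorem}

The best choice of $J$ gives $\ln\kappa=O\big(\sqrt{\ln H\,\ln(2L)}+\ln(2L)\big)$. In particular,
if $n$ is bounded by any fixed power of $1/p$, the error in (a) is $p^{1/2-o(1)}$, even when $H$
is far larger than $1/p$.

Now let $f(d)=F(\Phi d)$, where $\phi$ is $\ell_2$-bounded and $F:\reals^m\to\reals$ is convex and
$1$-Lipschitz in the Euclidean norm. Let $d^\star$ minimize $f$ on $\K$. Then $f$ has a subgradient
$\lambda^\star$ at $d^\star$ such that $d^\star$ minimizes $\lambda^\star\cdot d$ on $\K$. This is
an optimal strategy of the cost player in \cite{zahavy}. The reward $-\lambda^\star$ fails to
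express $f$ only because it has too many maximizers, and Theorem~\ref{thm:main} tells us how to
break the ties.

\begin{theorem}\label{thm:reward}
Let the transitions be deterministic and let $f,d^\star,\lambda^\star$ be as above. There is a
deterministic policy $\sigma$ such that, for every $\alpha>0$, the stationary reward
\[
r(s,a)=-\lambda^\star(s,a)+\alpha\,\one\{a=\sigma(s)\}
\]
has the following property. Every $d\in\K$ that is $\xi$-optimal for \eqref{eq:rl} satisfies
\[
f(d)\le\opt+\sqrt{\kappa\,p(d^\star)}+2\xi/\alpha .
\]
\end{theorem}

The obvious way to obtain $\sigma$ is \emph{independent rounding}: draw
$\sigma(s)\sim\pi_d(\cdot\mid s)$ independently at every state. Its quality is governed by $q(d)$.

\begin{lemma}[Independent rounding]\label{lem:indep}
Independent rounding satisfies $\E d_\sigma=d$ and $\E\sum_{s\in S_h}d_\sigma(s)^2\le p(d)+q(d)$. For
$\ell_2$-bounded $\phi$ we have $\E\|\Phi(d_\sigma-d)\|_2^2\le2q(d)$. For $\ell_\infty$-bounded $\phi$
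and any $\theta>0$,
\[
\Prob\big(\|\Phi(d_\sigma-d)\|_\infty>c\sqrt\theta\,\ln(3mn)\big)\le\tfrac14+q(d)/\theta .
\]
\end{lemma}

The next proposition shows that $\sqrt p$ is unavoidable, and that independent rounding does fail
once $H$ reaches $1/p$.

\begin{prop}\label{prop:lower}
Let $W\ge2$ and $H\ge1$ be integers and $p=1/W$. There are instances with deterministic transitions
and $\ell_2$-bounded features in which, respectively:
\begin{enumerate}
\item[(i)] $f(d)=\|\Phi d\|_2$, $p(d^\star)=p$, and every stationary reward has an optimal policy
with $f=\opt+\sqrt p$;
\item[(ii)] $p(d)=p$ and independent rounding has $\E\|\Phi(d_\sigma-d)\|_2^2=(1-p)-(1-p)^H$.
\end{enumerate}
\end{prop}

Algorithm~\ref{alg} therefore reduces $q$ before it rounds independently. Each round gathers most of
the probability mass into units of equal size $u$ and routes these units along nearly disjoint
paths. A state that carries a single unit and nothing else does not branch. A round multiplies the
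loads by only $O(L^2)$, yet it divides the amount of branching by $H^{1/J}$. The exception is a
family of narrow regions, which we call zones. Two independent trajectories rarely visit the same
zone, so the zones can be left to the last step.

\begin{algorithm}[h]
\caption{Meta-algorithm for rounding an occupancy measure}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $d\in\K$ and $J\ge1$. Set $\delta=p(d)$, and let $k$ be the power of two in
$[C_0L^5H^{1/J},\,2C_0L^5H^{1/J})$.
\FOR{$j=0,\dots,J-1$}
\STATE $d\leftarrow\textsc{Coarsen}(d,\delta)$, \quad $u\leftarrow24L\delta$
\STATE $(y,z)\leftarrow\textsc{Bundle}(d,u,k)$, \quad $d\leftarrow y+z$
\STATE $d\leftarrow\textsc{Separate}(y,u,k)+z$, \quad $\delta\leftarrow12Lu$
\ENDFOR
\STATE $d\leftarrow\textsc{Coarsen}(d,\delta)$
\STATE Return the independent rounding $\sigma$ of $d$.
\end{algorithmic}
\end{algorithm}

An \emph{overflow} occurs if $p(d)$ exceeds $6L\delta$ after \textsc{Coarsen}, $3Lu$ after
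\textsc{Bundle}, or $12Lu$ after \textsc{Separate}. In that case the algorithm jumps to its last line
with the current $d$. All proofs are in the appendix.

\section{The Three Subroutines}

The first two subroutines are \emph{packet schemes}. Such a scheme starts with the mass $d_0$ and
moves it forward one layer at a time. At each state it sets aside some packets, in a way that may
depend on the past. Each packet draws one action from $\pi_d$ with fresh randomness. The remaining
mass is divided among the actions in the proportions $\pi_d$.

\begin{lemma}[Packet schemes]\label{lem:packet}
If every packet has mass at most $g$, the resulting flow $d'$ is a rounding of $d$ with cost $g$, and
$\E\,e^{d'(s)/g}\le e^{(e-1)d(s)/g}$ for every state $s$.
\end{lemma}

\subsection{Coarsen}

At a state holding mass $x$, \textsc{Coarsen}$(d,\delta)$ divides all of it into
$\max\{1,\lfloor x/\delta\rfloor\}$ equal packets. Each has mass below $2\delta$. The output has the
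following form.

\begin{definition}
An occupancy measure $d$ is \emph{$\delta$-coarse} if no state of load below $\delta$ is branching,
and $d(s,a)\in\{0\}\cup[\delta,1]$ at every other state. The states of load at least $\delta$ form the
\emph{core}.
\end{definition}

A trajectory that enters the core stays there. The \emph{range} of a set of states is the
probability that a $d$-trajectory visits it. A set of small range could acquire a large range after
further rounding, since many arcs may enter it. The next lemma rules this out for subsets of the core.

\begin{lemma}[Zones]\label{lem:zone}
Let $d$ be $\delta$-coarse, let $R\ge\max\{p(d),\delta\}$, and let $\Gamma$ be a set of core states with
range at most $R$. There is a set $Z\supseteq\Gamma$ such that, for every $d'\in\K$ with
$\supp d'\subseteq\supp d$, a $d'$-trajectory visits $Z$ with probability at most
$23(R/\delta)^2\max\{p(d'),\delta\}$.
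\end{lemma}

We call such a $Z$ an \emph{$R$-zone}. The bound does not depend on the number of layers that $Z$
spans.

\subsection{Bundle}

\textsc{Bundle}$(d,u,k)$ runs $B=\lfloor1/(ku)\rfloor$ independent $d$-trajectories, called
\emph{carriers}, alongside the mass. Initially the carriers are empty and all mass is \emph{free}. Free
mass moves in the proportions $\pi_d$.

At a state occupied by a carrier, the free mass and the cargo of all carriers present are pooled. The
largest possible multiple of $u$ is \emph{released} from the pool. The remainder, which is less than
$u$, leaves as one packet on one of these carriers. Each released unit is cut into $k$ packets of mass
$u/k$, which move independently from then on and are never pooled again.

Let $y$ be the flow of released mass, and let $z\ge0$ be the rest. The injections of $y$ are multiples
of $u$, and its arc values are multiples of $u/k$. There are few carriers, so cargo is rare. Free mass
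survives only while its past trajectory has small range, and such trajectories lie in zones.

\begin{lemma}[Bundling]\label{lem:bundle}
Let $d$ be $\delta$-coarse, $u=24L\delta$, $p(d)\le u/4$, $k\ge8$ and $ku\le1$. Put $R=2ku\ln k$. Then:
\begin{enumerate}
\item[(i)] $\Prob(y(s)>u/2)\le8/k$ for every state $s$;
\item[(ii)] there is a family of at most $2kL/\delta$ $R$-zones, not depending on the randomness of
\textsc{Bundle}, such that $\E z(s)\le u/k$ for every core state $s$ outside them.
\end{enumerate}
\end{lemma}

\subsection{Separate}

\textsc{Separate}$(y,u,k)$ makes every arc value a multiple of $u$, one binary digit at a time. At scale
$\eta=u/k,2u/k,\dots,u/2$, all values are multiples of $\eta$. Let $O$ be the set of arcs whose value is
an odd multiple. Since injections are even multiples, every node meets an even number of arcs of $O$.
Ignoring directions, $O$ is therefore a union of arc-disjoint simple cycles.

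To \emph{flip} a set $D\subseteq\supp y$ with all degrees even, orient $D$ into closed walks. Let
$\chi_e=\pm1$ for $e\in D$ according to whether this orientation agrees with the arc, and let $\chi_e=0$
elsewhere. Replace $y$ by $y\pm\eta\chi$ with a fair random sign. This keeps $y$ nonnegative, preserves
injections, and replaces $O$ by $O\triangle D$.

Flipping a long cycle could move the features a great deal. We instead flip a piece of it, closed up by
two random paths to $\bot$. Give each arc belonging to a state of layer $h$ the length
$w_e=(\omega_h+1/H)/4$. Every directed path then has length at most one. At each scale, repeat the
following until $O$ is empty.
\begin{enumerate}
\item Decompose $O$ into simple cycles. If one of them has length at most $2k$, flip it.
\item Otherwise regard the cycles as oriented circles. Pick a point uniformly by length on their union,
and take the point at distance $k$ after it. Let $e_1,e_2$ be the arcs containing the two points. Let $P$
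be the path on that cycle between the heads of $e_1$ and $e_2$ that contains the intervening arcs, so
$|w(P)-k|\le1$. From each of the two heads run a random walk to $\bot$, choosing outgoing arcs in
proportion to $y$. Call these \emph{closing paths} $P_1,P_2$, and flip $P\triangle P_1\triangle P_2$.
\end{enumerate}

\begin{lemma}[Separation]\label{lem:sep}
Let $(y,z)$ be an output of \textsc{Bundle} with $p(y+z)\le3Lu$. Let $u\ge2/n$, let $k\ge8$ be a power of
two, and suppose that $\rho=4L\log_2(k)/k$ is at most $1/(12L)$. Then all arc values of the output $y'$ are
multiples of $u$, and $y'+z$ is a rounding of $y+z$ with cost $96ku$. For every state $s$,
\[
\Prob\big(y'(s)>y(s)+9Lu\big)\le n^{-2},\qquad
\Prob\big(y'(s)\ge y(s)+\tfrac32u\big)\le48L\rho .
\]
\end{lemma}

\section{Random Transitions}\label{sec:stoch}

Suppose now that $N$ of the layers $1,\dots,H-1$ have arbitrary stochastic transitions and that the others
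are deterministic. We round each deterministic stretch separately.

\begin{theorem}\label{thm:stoch}
For every $d\in\K$ there is a random deterministic policy $\sigma$ with $\E d_\sigma=d$ and
$\E\|\Phi(d_\sigma-d)\|_2^2\le(N+1)\kappa\,p(d)$ for every $\ell_2$-bounded $\phi$.
Theorem~\ref{thm:reward} holds with $(N+1)\kappa$ in place of $\kappa$.
\end{theorem}

\section{Examples}

Transitions are deterministic in this section. In each example, $d_\sigma$ is the only optimal occupancy
measure of the stationary reward $\one\{a=\sigma(s)\}$.

\subsection{Apprenticeship Learning}

Let $d_E$ be the occupancy measure of an expert, who may randomize at every step. The algorithms of Abbeel
and Ng~\cite{abbeel} and of Syed and Schapire~\cite{syed} compete with the expert's feature expectations by
mixing many policies. By Theorem~\ref{thm:main}(a), one deterministic policy matches any given
$\ell_2$-bounded features to within $\sqrt{\kappa\,p(d_E)}$, in any dimension. By part (b), one
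deterministic policy matches the expert's return on $m$ given $\ell_\infty$-bounded rewards at once, to
within $\sqrt{\kappa\,p(d_E)}\ln(3m)$.

\subsection{Constrained MDPs}

Let $d^\star$ maximize a reward subject to $m$ linear constraints, with the reward and all costs bounded by
$\omega_h$ in absolute value on layer $h$. Apply Theorem~\ref{thm:main}(b) to these $m+1$ functions. With
probability at least $1/2$, the sampled deterministic policy loses at most
$\sqrt{\kappa\,p(d^\star)}\ln(3m+3)$ in reward and violates no constraint by more than that amount.

\subsection{Pure Exploration}

Let the objective be the state entropy averaged over the layers. The entropy of a distribution $\nu$ is at
least $-\ln\sum_s\nu(s)^2$. By Theorem~\ref{thm:main}(c) and Jensen's inequality, for every $d\in\K$ some
deterministic policy has average entropy at least $\ln(1/p(d))-\ln\kappa$. Suppose that every layer has $W$
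states and that some randomized policy covers each layer uniformly. The optimum is then $\ln W$, and one
stationary reward attains it up to $\ln\kappa$. If $n$ is polynomial in $W$, the loss is
$O(\sqrt{\ln W\ln\ln W})$, a vanishing fraction of the optimum.

\section{Discussion}

For episodic problems with deterministic dynamics, we have determined the worst-case price of using one
stationary reward up to the factor $\sqrt\kappa$. The price is set by the largest load of an optimal policy
and depends very little on the horizon.

The limits of Markov rewards have mostly been studied as a question of exact expressibility
\cite{zahavy,abel,skalse}. Known remedies vary the reward over time \cite{zahavy,hazan} or add dual variables
to the state \cite{calvo}. The replacement of randomized by deterministic rules goes back to Dvoretzky, Wald
and Wolfowitz~\cite{dww}. Feinberg and Piunovskiy~\cite{fp} prove it exactly for atomless MDPs, in which no
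policy puts positive probability on any state. In finite MDPs with $m$ constraints, some optimal policy
randomizes in at most $m$ states \cite{ross}. Those states may be heavy even if another optimal policy is
diffuse, so this does not yield a bound in terms of $p(d^\star)$. Finding the best deterministic policy under
constraints is NP-hard \cite{feinberg}. McMahan~\cite{mcmahan} approximates that policy, whereas we compare
with the best randomized one.

In network optimization, the occupancy measure of a deterministic policy is called a confluent flow. Chen,
Rajaraman and Sundaram~\cite{crs} analyze independent rounding in that setting. The closest result to ours is
that of Chen et al.~\cite{cklrsv}, who make a flow confluent while increasing its largest load by only a
logarithmic factor. Their control of the load is stronger than Theorem~\ref{thm:main}(c). Their rerouting does
not preserve arc flows in expectation, so it gives no guarantee for rewards or features.

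Several of our tools have predecessors. Rounding a flow digit by digit along cycles is classical
\cite{cohen}, as is the use of random signs to preserve marginals \cite{gandhi}. Chekuri, Vondr\'ak and
Zenklusen~\cite{cvz} cut long alternating paths to obtain concentration for matchings. The potential in
Lemma~\ref{lem:zone} is in the spirit of the Lov\'asz--Simonovits curve \cite{ls} and of Chazelle's bounds on
averaging systems \cite{chazelle}. We have not seen the carriers, the random closing paths or the iteration of
Algorithm~\ref{alg} elsewhere.

Our results have three limits. The reward is built from the transitions and an optimal occupancy measure, so
they concern what a reward can express and give no method for learning it. We do not know whether the factor
$N+1$ in Theorem~\ref{thm:stoch} is necessary, or whether $\kappa$ can be made polylogarithmic. Lastly, the
proofs use that a state is visited at most once per episode, and they do not cover infinite-horizon problems
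in which time is not part of the state.

\appendix

\section{Proofs of Lemmas \ref{lem:indep} and \ref{lem:packet}}

For a reward $r$, let $Q$ and $V$ be the value functions of $\pi_d$. Put $\Delta(s,a)=Q(s,a)-V(s)$ and
$v_r(s)=\sum_a\pi_d(a\mid s)\Delta(s,a)^2$. Write $r(\tau)$ for the return of a $d$-trajectory $\tau$.
Telescoping and the orthogonality of martingale increments give, for all $d'\in\K$,
\begin{equation}\label{eq:pd}
r\cdot(d'-d)=\sum_{s,a}d'(s,a)\Delta(s,a),\qquad\sum_sd(s)v_r(s)\le\E\,r(\tau)^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
A trajectory consults $\sigma$ at most once at each state, so $\E d_\sigma=d$. Run two trajectories from
independent starts under the same random $\sigma$. They can be coupled with two independent $d$-trajectories
so that the two pairs agree until a common branching state is reached. This happens with probability $q(d)$.
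The probability that the first pair coincides in layer $h$ is $\E\sum_{s\in S_h}d_\sigma(s)^2$, and for the
second pair it is at most $p(d)$. The expected inner product of the two feature sums is
$\E\|\Phi d_\sigma\|_2^2$ for the first pair and $\|\Phi d\|_2^2$ for the second, and the inner product lies
in $[-1,1]$. This proves the first two bounds.

For the last bound, let $r$ be one coordinate of $\phi$. By \eqref{eq:pd},
$M=r\cdot(d_\sigma-d)=\sum_sd_\sigma(s)\Delta(s,\sigma(s))$. This is a martingale when the states are revealed
in layer order. Put
\[
\beta(s)=\Delta(s,\sigma(s))^2+v_r(s)\le5,\qquad T=\sum_sd_\sigma(s)^2\beta(s).
\]
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\E e^{tM-t^2T/2}\le1$ for all $t$. Hence, as in \cite{bt},
\begin{equation}\label{eq:self}
\Prob(|M|\ge x,\ T\le v)\le2e^{-x^2/(2v)} .
\end{equation}
Along the $\sigma$-path from any state, the sum of $\beta$ has expectation at most $2$, so it exceeds $4$ with
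probability at most $1/2$. Restarting each time it does so, the sum exceeds $9i$ with probability at most
$2^{-i}$. Thus with probability at least $7/8$ it is at most $\Lambda=9\lceil\log_2(8mn)\rceil$ for all start
states and all coordinates.

Let $q_\sigma$ be the probability, given $\sigma$, that two paths from independent starts share a state that
is branching for $d$. By the coupling, $\E q_\sigma=q(d)$. Now $T$ is the expected sum of $\beta$ over the
states common to two such paths, and $\beta$ vanishes at visited states that are not branching. So
$T\le\Lambda q_\sigma$ on the event above. Apply Markov's inequality to $q_\sigma$, and apply \eqref{eq:self}
to each coordinate with $v=\Lambda\theta$ and $x=\sqrt{2v\ln(16m)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packet}]
In \eqref{eq:pd}, mass that is divided in the proportions $\pi_d$ contributes zero. A packet of mass $x$ at $s$
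contributes the martingale increment $x\Delta(s,a)$. Hence $\E d'=d$ and
\begin{equation}\label{eq:var}
\Var(r\cdot d')=\E\sum_s\ \sum_{\text{packets at }s}x^2\,v_r(s).
\end{equation}
This is at most $g\sum_sd(s)v_r(s)\le g\,\E\,r(\tau)^2$. Summing over the coordinates of an $\ell_2$-bounded
$\phi$ gives $\E\|\Phi(d'-d)\|_2^2\le g$.

For an arbitrary $r$, define $\tilde V(\bot)=0$ and
$\tilde V(s)=g^{-1}\ln\sum_a\pi_d(a\mid s)e^{gY(s,a)}$, where $Y(s,a)$ is $r(s,a)$ plus $\tilde V$ of the next
state. Jensen's inequality gives $\E_ae^{xY(s,a)}\le e^{x\tilde V(s)}$ for $0\le x\le g$, and also
$\E_aY(s,a)\le\tilde V(s)$. By induction over the layers and one more use of Jensen's inequality,
\[
\E\,e^{r\cdot d'}\le\exp\Big(\sum_sd_0(s)\tilde V(s)\Big)\le\big(\E\,e^{g\,r(\tau)}\big)^{1/g}.
\]
If $|r(\tau)|\le1$, apply this to $tr$ and use Hoeffding's lemma to get
$\E e^{tr\cdot(d'-d)}\le e^{gt^2/2}$. Taking $r$ to be $1/g$ times the indicator of $s$ gives the load bound.
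\end{proof}

\section{Proof of Lemma \ref{lem:zone}}

Discard states and arcs with zero flow. In this proof the arcs are the action arcs, together with one start arc
of flow $d_0(s)$ into each $s\in S_1$. Write $d_e$ for the flow on $e$. Call an arc \emph{heavy} if it leaves a
core state, in which case $d_e\ge\delta$, and \emph{light} otherwise. All predecessors of a state outside the
core are outside the core and do not branch. So each light arc carries the same flow under $d'$ as under $d$.

Let $\psi(s)$ be the probability that a $d$-trajectory has visited $\Gamma$ at or before $s$, given that it visits
$s$. Give each arc the value $\psi_e$ of its tail, and give start arcs the value $0$. Light arcs have value $0$,
because a trajectory never leaves the core. We have $\psi=1$ on $\Gamma$. By the Markov property, for
$s\notin\Gamma$ the number $\psi(s)$ is the flow-weighted mean of the values entering $s$. Counting first visits
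to $\Gamma$,
\begin{equation}\label{eq:inj}
\sum_{s\in\Gamma}\sum_{e\to s}d_e(1-\psi_e)\le R .
\end{equation}
We take $Z=Z_\theta=\{s:\psi(s)>\theta\}$ for a suitable $\theta\in[1/2,1)$.

Process the states one at a time in layer order. The \emph{cut} initially consists of the start arcs. Processing
$s$ replaces its incoming arcs by its outgoing arcs. Every trajectory uses exactly one arc of the cut, so
$\sum_{e\in\text{cut}}d_e\psi_e\le R$ at all times.

\paragraph{Light arcs.}
The sum $\sum_{e\in\text{cut}}d_e\psi_e^2$ starts at zero and stays nonnegative. By \eqref{eq:inj}, the states of
$\Gamma$ increase it by at most $2R$ in total. A state $s\notin\Gamma$ decreases it by
$\sum_{e\to s}d_e(\psi_e-\psi(s))^2$. So the light flow into states $s\notin\Gamma$ with $\psi(s)>1/2$ is at most
$8R$. Together with \eqref{eq:inj}, the light flow into $Z_\theta$ is at most $9R$.

\paragraph{Heavy arcs.}
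Let $X(\theta)$ be the total flow on cut arcs of value above $\theta$, so that $\int_0^1X\le R$. Let $G(x)=x^2$ on
$[0,3R]$, continued linearly with slope $6R$. The potential $\Psi=\int_0^1G(X(\theta))\,d\theta$ lies in
$[0,6R^2]$. Processing a state of $\Gamma$ only raises values, so it does not decrease $\Psi$.

Processing $s\notin\Gamma$ replaces $X$ by $X+Y$, where
\[
Y(\theta)=\sum_{e\to s:\ \psi_e\le\theta}d_e\quad\text{for }\theta<\psi(s),\qquad
Y(\theta)=-\sum_{e\to s:\ \psi_e>\theta}d_e\quad\text{for }\theta\ge\psi(s).
\]
Since $\psi(s)$ is the mean of the incoming values, $\int_0^1Y=0$. Put $X_0=X(\psi(s))$. The function $X$ is
nonincreasing, so $X\ge X_0$ where $Y>0$ and $X\le X_0$ where $Y<0$. By convexity of $G$, the change in $\Psi$ is at
least
\[
\int_0^1\big[G(X_0+Y)-G(X_0)\big]\,d\theta=\int_0^1\big[G(X_0+Y)-G(X_0)-G'(X_0)Y\big]\,d\theta\ \ge\ 0 .
\]
If $\psi(s)>1/2$, then $X_0\le2R$ and $|Y|\le d(s)\le R$, so the last integral equals $\int_0^1Y^2$. For
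$\theta<\psi(s)$, the number $Y(\theta)^2$ is at least $\delta^2$ times the number of heavy arcs that enter $s$ from
outside $Z_\theta$.

Let $I(\theta)$ be the number of heavy arcs entering $Z_\theta$ from outside. By the above, heads outside $\Gamma$
contribute at most $6R^2/\delta^2$ to $\int_{1/2}^1I$. By \eqref{eq:inj}, heads in $\Gamma$ contribute at most
$R/\delta$. Hence $I(\theta)\le14(R/\delta)^2$ for some $\theta\in[1/2,1)$.

A $d'$-trajectory that visits $Z_\theta$ uses an entering arc. This has probability at most
$9R+14(R/\delta)^2p(d')\le23(R/\delta)^2\max\{p(d'),\delta\}$.\qed

\section{Proof of Lemma \ref{lem:bundle}}

Let $d'=y+z$. \textsc{Bundle} is a packet scheme whose packets are the cargoes and the released packets.

(i) Apply \eqref{eq:var} with $r$ the indicator of $s$. By \eqref{eq:pd}, $\sum_{s'}d(s')v_r(s')\le d(s)$. Each
carrier is a $d$-trajectory with cargo below $u$, so the cargoes contribute at most $Bu^2d(s)\le ud(s)/k$. The
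released packets contribute at most $(u/k)d(s)$. Thus $\Var d'(s)\le u^2/(2k)$. Since $y(s)\le d'(s)$ and
$\E d'(s)\le u/4$, Chebyshev's inequality gives the claim.

(ii) For a trajectory $\tau$, let $\Gamma(\tau)$ be the longest initial segment of its sequence of core states that
has range at most $R$. Let $\gamma(s)=\Prob(s\in\Gamma(\tau))$ for a $d$-trajectory $\tau$. Draw
$\lceil kL/\delta\rceil\le2kL/\delta$ independent trajectories. A state with $\gamma(s)\ge\delta/k$ lies in none of
their sets $\Gamma(\tau)$ with probability at most $e^{-L}<1/n$. So some outcome covers all such states. Fix one, and
take the zones that Lemma~\ref{lem:zone} provides for its sets.

Let $s$ be a core state outside these zones, so $\gamma(s)<\delta/k$. The expected cargo leaving $s$ is at most
$uBd(s)\le d(s)/k$. Mass leaves $s$ as free mass only along prefixes $\tau_{\le s}$ that no carrier visits. The expected
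free mass leaving $s$ is therefore
\[
\E_\tau\big[\one\{s\in\tau\}\,(1-\mathrm{range}(\tau_{\le s}))^B\big]\le\gamma(s)+d(s)e^{-BR}.
\]
Since $B\ge1/(2ku)$, we have $e^{-BR}\le1/k$. Altogether $\E z(s)\le(\delta+2d(s))/k\le u/k$.\qed

\section{Proof of Lemma \ref{lem:sep}}

In this proof $y$ is the current flow and $y^0$ is the input. Start a walk from each injection, weighted by its mass,
and let it choose arcs in proportion to $y$. These walks generate exactly $y$. Their total mass is at most one and each
has length at most one. Let $U(e',e)$ be the probability that the walk from the head of $e'$ uses $e$. Then
\begin{equation}\label{eq:len}
\sum_ew_ey_e\le1,\qquad\sum_{e'}w_{e'}y_{e'}U(e',e)\le y_e .
\end{equation}
For the second inequality, note that its left side is the mass of the walks through $e$, weighted by their length before
$e$. Since $y_e\ge\eta$ on $O$, the first inequality gives $w(O)\le1/\eta$.

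\paragraph{Termination and cost.}
In a step of type 2, the set $D=P\triangle P_1\triangle P_2$ has even degrees and lies in $\supp y$. It has
$w(D)\le k+3$, and the step reduces $w(O)$ by at least $k-3\ge k/2$. So in a step of either type $w(D)\le2k$, and $w(D)$ is
at most three times the decrease in $w(O)$. Each scale thus ends after at most $4H/\eta$ steps, with $\sum w(D)\le3/\eta$.
At that point all values are multiples of $2\eta$.

A flip changes $\Phi y$ by a fair sign times a vector of norm at most $4\eta\,w(D)$. The squares of these norms sum to at
most $16\eta^2\cdot2k\cdot3/\eta=96k\eta$ at scale $\eta$, and to at most $96ku$ over all scales. Orthogonality and the
inequality $\cosh x\le e^{x^2/2}$ give cost $96ku$.

\paragraph{Loads.}
Fix a state arc $e$. Let $T$ be the sum, over the closing paths so far that use $e$, of their scales $\eta$. Within a scale,
each change of $y_e$ reverses its parity, and a change from even to odd needs a closing path through $e$. The scales sum to
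less than $u$, so at all times
\begin{equation}\label{eq:load}
y_e<y^0_e+u+2T .
\end{equation}
In a step of type 2, each of $e_1,e_2$ equals a given $e'\in O$ with probability
$w_{e'}/w(O)\le w_{e'}y_{e'}/(\eta\,w(O))$. By \eqref{eq:len}, the conditional expected increase of $T$ is at most
$2y_e/w(O)$.

Within a scale, $w(O)\ge ik/2$ just before the $i$-th last step of type 2. Since $w(O)\le k/u$, there are at most
$2/u\le n$ such steps. So on every run, the sum of $2/w(O)$ over all steps of type 2 at all scales is at most
$(4/k)(1+\ln n)\log_2k\le\rho$.

Stop $T$ when it first exceeds $4Lu$. Before that, \eqref{eq:load} gives $y_e\le12Lu$. The conditional expected increments of
the stopped process therefore sum to at most $12L\rho u\le u$. Markov's inequality gives $\Prob(T>u/4)\le48L\rho$. The
increments are at most $2\eta\le u$, and $e^x\le1+2x$ on $[0,1]$, so the stopped process satisfies $\E e^{T/u}\le e^2$. Hence
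$\Prob(T>4Lu)\le e^{2-4L}\le n^{-2}$. Both claims now follow from \eqref{eq:load}.\qed

\section{Proof of Theorem \ref{thm:main}}

If $\kappa p\ge4$, independent rounding satisfies all the claims trivially. Assume $\kappa p<4$ and run Algorithm~\ref{alg}.
Round $j$ uses $\delta_j=(288L^2)^jp$ and $u_j=24L\delta_j\ge2/n$, and the last call to \textsc{Coarsen} uses $\delta_J$.

We first choose $C_0$ and then $C$. We have $\log_2k\le cL\ln C_0$, so $\rho\le1/(12L)$ when $C_0$ is large. When $C$ is large,
$ku_j\le\kappa p/4<1$ for all $j<J$. The hypotheses of Lemmas~\ref{lem:bundle} and~\ref{lem:sep} therefore hold as long as no
overflow has occurred.

\paragraph{Overflow and cost.}
By Lemma~\ref{lem:packet}, with $g=2\delta_j$ for \textsc{Coarsen} and $g=u_j$ for \textsc{Bundle}, a given state overflows in
either call with probability at most $e^{1-3L}\le n^{-2}$. Lemma~\ref{lem:sep} gives the same bound for \textsc{Separate}. So
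\[
\Prob(\text{overflow})\le(3J+1)/n\le(3J+1)p .
\]
Let $\hat d$ be the occupancy measure that reaches the last line. Every call is a rounding of its input, and the overflow tests
only decide when to stop. Thus $\hat d$ is a rounding of $d$ with cost at most
$2\delta_J+\sum_{j<J}(2\delta_j+u_j+96ku_j)\le ck\delta_J$.

\paragraph{Branching contracts outside the zones.}
For $x\in\K$ let $b_x(s)=x(s)-\max_ax(s,a)$. This function is concave in $x$, so no rounding increases its expectation. If $x$ is
$\delta$-coarse, then $b_x(s)\ge\delta$ at every branching state. Let $\mathcal Z_j$ be the union of the zones that
Lemma~\ref{lem:bundle} provides in the rounds before $j$. Let $\mathcal B_j=\sum_{s\notin\mathcal Z_j}b_x(s)$, where $x$ is the
occupancy measure after $j$ rounds. Set $\mathcal B_j=0$ if an overflow has occurred by then. We claim that
\begin{equation}\label{eq:contract}
\E\,\mathcal B_{j+1}\le H^{-1/J}\,\E\,\mathcal B_j .
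\end{equation}

Condition on the history up to the output $x$ of \textsc{Coarsen} in round $j$, with no overflow. This determines
$\mathcal Z_{j+1}$. Let $x'=y'+z$ be the output of the round, and fix $s\notin\mathcal Z_{j+1}$. If $s$ is not branching for $x$,
then $b_{x'}(s)=0$. Otherwise $s$ is in the core.

Suppose that $y(s)\le u_j/2$ and $y'(s)<y(s)+\frac32u_j$. Then $y'(s)\in\{0,u_j\}$, so $y'$ uses at most one action at $s$, and
$b_{x'}(s)\le z(s)$. In all other cases without overflow, $b_{x'}(s)\le12Lu_j$. By Lemmas~\ref{lem:bundle} and~\ref{lem:sep},
\[
\E\big[b_{x'}(s)\one\{\text{no overflow in round }j\}\big]
\le\frac{u_j}k+12Lu_j\Big(\frac8k+48L\rho\Big)
\le\frac{cL^5\ln C_0}{k}\,\delta_j .
\]
For large $C_0$ this is at most $H^{-1/J}\delta_j\le H^{-1/J}b_x(s)$. Sum over $s$ and use concavity for the call to
\textsc{Coarsen}. This proves \eqref{eq:contract}. Since $\mathcal B_0\le H$, we obtain $\E\,\mathcal B_J\le1$.

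\paragraph{Two trajectories rarely share a branching state.}
Suppose that there is no overflow. Then $\hat d$ is $\delta_J$-coarse and $p(\hat d)\le6L\delta_J$. Two independent
$\hat d$-trajectories share a branching state outside $\mathcal Z_J$ with probability at most
\[
\sum_{s\notin\mathcal Z_J\text{ branching}}\hat d(s)^2\ \le\ 36L^2\delta_J\sum_{s\notin\mathcal Z_J}b_{\hat d}(s).
\]
By concavity, this contributes at most $36L^2\delta_J\,\E\,\mathcal B_J\le36L^2\delta_J$ to $\E q(\hat d)$.

To share a state of $\mathcal Z_J$, both trajectories must visit the same zone. There are at most $2JkL/p$ zones, and each was
formed with $R/\delta=48kL\ln k$. Supports only shrink, so Lemma~\ref{lem:zone} applies with $d'=\hat d$. Adding the overflow
probability,
\[
\E\,q(\hat d)\le\frac{2JkL}{p}\Big(23\,(48kL\ln k)^2\cdot6L\delta_J\Big)^2+36L^2\delta_J+(3J+1)p .
\]
The first term is $k^5(2L)^{O(J)}p$. Put $\kappa_0=H^{5/J}(2L)^{C_1J}$. For a suitable $C_1$, each of $\E q(\hat d)$,
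$\E p(\hat d)$ and the cost of $\hat d$ is at most $\kappa_0p$.

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:indep} conditionally on $\hat d$. We get $\E d_\sigma=d$. By orthogonality, the left side of (a) is at most
$3\kappa_0p$. The left side of (c) is at most $2\kappa_0p$.

For (b), the cost bound gives $\|\Phi(\hat d-d)\|_\infty\le\sqrt{2\kappa_0p\ln(16m)}$ with probability at least $7/8$.
Lemma~\ref{lem:indep} with $\theta=8\kappa_0p$ gives $\|\Phi(d_\sigma-\hat d)\|_\infty\le c\sqrt{\kappa_0p}\,\ln(3mn)$ with
probability at least $5/8$. Taking $C$ large enough gives (a), (b) and (c).

The zones are used only in the analysis. Since $2^J\le\kappa<4n$, there are $O(\log n)$ rounds. The numbers of packets, carriers
and flips are polynomial in $n$, $k$ and $1/p$, hence in $n$.\qed

\section{Proofs of Theorems \ref{thm:reward} and \ref{thm:stoch} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
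Apply Theorem~\ref{thm:main} to $d^\star$. Since $\E d_\sigma=d^\star$ and $d^\star$ minimizes $\lambda^\star\cdot d$, almost every
$d_\sigma$ minimizes it too. Fix such a $\sigma$ with $\|\Phi(d_\sigma-d^\star)\|_2^2\le\kappa\,p(d^\star)$. For any $d\in\K$,
\[
r\cdot(d_\sigma-d)\ \ge\ \alpha\sum_s\sum_{a\ne\sigma(s)}d(s,a).
\]
If $d$ is $\xi$-optimal, a $d$-trajectory therefore departs from $\sigma$ with probability at most $\xi/\alpha$. Couple it with a
trajectory of $\sigma$ until the first departure. This gives $\|\Phi(d-d_\sigma)\|_2\le2\xi/\alpha$, and the claim follows because
$F$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Cut the layers into $N+1$ consecutive blocks, each ending at a stochastic layer or at layer $H$. Each block is a deterministic MDP
whose start distribution is the marginal of $d$ on its first layer. Add the weights of all later layers to the weight of its last
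layer. Apply Theorem~\ref{thm:main} independently in each block, and let $\sigma$ be the combined policy.

Let $d^{(i)}$ be the occupancy measure of following $\pi_d$ before block $i$ and $\sigma$ from block $i$ on. Then $d^{(1)}=d_\sigma$
and $d^{(N+2)}=d$. Condition on $\sigma$ in the blocks after $i$. Then $\Phi(d^{(i)}-d^{(i+1)})$ is the rounding error of block $i$
for modified features, in which the expected future feature sum under $\sigma$ is added to $\phi$ on the last layer of the block.
This error has conditional mean zero for arbitrary $\phi$, so $\E d_\sigma=d$.

If $\phi$ is $\ell_2$-bounded, the modified features are $\ell_2$-bounded for the weights of the block. The error then has conditional
second moment at most $\kappa\,p(d)$. The $N+1$ errors are orthogonal, which proves the first claim. The proof of
Theorem~\ref{thm:reward} used nothing else about the transitions.
\end{proof}

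\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In both instances every layer is a copy of $\{1,\dots,W\}$, the start is uniform, and $\omega_H=1$. Let
$\mathbf e_1,\dots,\mathbf e_W$ be orthonormal vectors.

(i) Let $A=\{-1,+1\}$, let both actions keep the index $i$, and let $\phi(i,a)=a\,\mathbf e_i$ on the last layer. The uniform policy
has $f=0$, and every deterministic policy has $f=W^{-1/2}$. Every reward has a deterministic optimal policy.

(ii) Let action $a\in\{1,\dots,W\}$ lead to state $a$ of the next layer, let $d$ come from the uniform policy, and let
$\phi(i,a)=\mathbf e_i$ on the last layer. Under independent rounding, two trajectories from independent starts are still apart in
layer $H$ with probability $(1-p)^H$. So $\E\|\Phi d_\sigma\|_2^2=1-(1-p)^H$, while $\|\Phi d\|_2^2=p$.
\end{proof}

\end{document}
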